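# Ordering the Training Errors of Type-I and Type-II Relative Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization can be regularized by the relative entropy with respect to a reference measure (Type-I) or by its reverse (Type-II). This paper studies which of the two fits the training data better, in terms of the distribution of the empirical risk under the reference measure. First, the two training errors agree on an interval of regularization factors if and only if this distribution is uniform. The main result is that, for every other unimodal distribution, they cross at most once, with Type-II ahead below the crossing. Type-I is ahead at every factor exactly when the smallest risk is a mode. Type-II is ahead at every factor exactly when the skewness is nonpositive. Finally, a corresponding classification is obtained at equal relative entropy budgets. These results are also comparison theorems between the cumulant generating function and the R-transform of free probability.

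## I. Introduction

Empirical risk minimization with relative entropy regularization (ERM-RER) selects a probability measure $P$ on the models by balancing its expected empirical risk against its divergence from a reference measure $Q$. The Type-I penalty $D(P\|Q)$ yields a Gibbs measure [2]. The Type-II penalty $D(Q\|P)$ was studied by Daunas, Esnaola, Perlaza, and Poor [1]. They characterized its solution and showed that its training error equals the regularization factor minus a normalization function.

### A. Motivation

In the experiment reported in [1], Type-I attains the smaller training error. It is natural to ask whether this order is general, and whether there are problems in which the asymmetry has no effect on the training error.

The equivalences in [1], [3], and [4] do not answer these questions, because they change the risk function so that the two solutions agree. For a fixed risk function, the comparisons known to the author are numerical [1], [3], or concern limiting regimes. Examples are expansions near $Q$, in which the skewness enters at second order [5], and the behavior on rare events [6].

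The objects being compared also appear elsewhere. The Type-II solutions form a Cauchy–Stieltjes kernel family, whose mean is given by the R-transform [7], [8, Proposition 3.8]. The same function, continued linearly in the regularization factor below a threshold, governs rank-one spherical integrals [9]. The constrained Type-II problem defines the index $\mathcal K_{\inf}$ of bandit theory [10] and the large deviation rate of Dirichlet means [11], [12], whereas the constrained Type-I problem defines Cramér's rate. To the author's knowledge, no global ordering of these pairs by the shape of the distribution has been given.

### B. Contributions

The comparison is settled for all unimodal risk distributions and all regularization factors. Only a logarithmic moment is assumed, without which the Type-II objective is identically infinite.

The proof adapts the test-function method of classical moment problems [13]. At a crossing, a uniform distribution is chosen that matches both the value and the slope of the Type-II training error. This makes the sign of the relative slope a linear question about the risk distribution, which is decided by a one-variable monotonicity lemma.

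Section II fixes the notation. Section III characterizes the case of equal training errors. Section IV contains the single-crossing theorem and a companion result for U-shaped densities. Section V treats equal budgets, Section VI gives two examples, and Section VII closes the paper.

## II. Empirical Risk Minimization

Let $\mathsf L_{\boldsymbol z}:\mathcal M\to[0,\infty)$ be the empirical risk of a fixed dataset $\boldsymbol z$, and let $\mathsf R_{\boldsymbol z}(P)=\int\mathsf L_{\boldsymbol z}\,dP$. Put $L=\mathsf L_{\boldsymbol z}(\Theta)$ with $\Theta\sim Q$. The law $\mu$ of $L$ is called the *risk distribution*, and $\delta^\star=\min\operatorname{supp}\mu$.

Throughout, $\mu$ is not a point mass and $\mathbb E\log(1+L)<\infty$. The training errors defined below depend only on $\mu$ and commute with translations, so the results apply to any such law that is bounded below.

### A. The Type-I Training Error

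For $\lambda>0$, the minimizer of $\mathsf R_{\boldsymbol z}(P)+\lambda D(P\|Q)$ has density proportional to $e^{-L/\lambda}$ with respect to $Q$ [2, Theorem 3]. Its training error is

$$r_1(\lambda)=\frac{\mathbb E[Le^{-L/\lambda}]}{\mathbb E[e^{-L/\lambda}]}.\tag{1}$$

### B. The Type-II Training Error

Write $P\sim Q$ for mutual absolute continuity, and consider

$$\inf_{P\sim Q}\ \mathsf R_{\boldsymbol z}(P)+\lambda D(Q\|P).\tag{2}$$

This is the ancillary problem of [1]. Admitting a singular part of $P$ does not change the infimum if no model has risk below $\delta^\star$. Otherwise it may, and that variant is not considered here.

Let $\lambda^\star=1/\mathbb E[(L-\delta^\star)^{-1}]\in[0,\infty)$. For $\lambda>\lambda^\star$, let $\beta(\lambda)$ be the unique $\beta>-\delta^\star$ with $\mathbb E[\lambda/(\beta+L)]=1$. This is the normalization function $\bar K_{Q,\boldsymbol z}$ of [1]. For $\lambda\le\lambda^\star$, let $\beta(\lambda)=-\delta^\star$. Define

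$$r_2(\lambda)=\lambda-\beta(\lambda),\qquad Y=\frac{L+\beta(\lambda)}{\lambda}.\tag{3}$$

Then $\mathbb E[1/Y]\le1$, with equality if $\lambda\ge\lambda^\star$. The next lemma, which is known in substance [1], [10], identifies $r_2$ as the Type-II training error.

**Lemma 1.** Every minimizing sequence for (2) satisfies $\mathsf R_{\boldsymbol z}(P)\to r_2(\lambda)$ and $D(Q\|P)\to\mathbb E\log Y$. If $\lambda\ge\lambda^\star$, the unique minimizer has $dP/dQ=1/Y$.

*Proof:* See Appendix A. ∎

### C. The Training Error Gap

The object of study is

$$\Delta(\lambda)=r_1(\lambda)-r_2(\lambda).$$

A negative value means that Type-I fits the data better.

**Lemma 2.** The functions $r_1$ and $r_2$ are increasing homeomorphisms from $(0,\infty)$ onto $(\delta^\star,\mathbb EL)$, and both are $o(\lambda)$ as $\lambda\to\infty$. They are analytic on $(0,\infty)$ and $(\lambda^\star,\infty)$, respectively. Moreover,

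$$\Delta(\lambda)=\lambda\,\frac{\mathbb E[(Y-1)e^{-Y}]}{\mathbb E[e^{-Y}]}.\tag{4}$$

At a zero of $\Delta$, each one-sided derivative of $\Delta$ equals

$$\frac{\mathbb E[(Y^2-2Y+\kappa)e^{-Y}]}{\mathbb E[e^{-Y}]},\tag{5}$$

where $\kappa$ is the corresponding one-sided derivative of $\beta$. Either $\kappa=0$, or else $\mathbb E[1/Y]=1$ and $\kappa=1/\mathbb E[Y^{-2}]\in(0,1)$.

*Proof:* See Appendix B. ∎

Let $\gamma=\mathbb E[(L-\mathbb EL)^3]\in(-\infty,\infty]$, with the convention $\gamma=\infty$ if $\mathbb EL=\infty$.

**Lemma 3.** If $\gamma\neq0$, then $\Delta(\lambda)$ has the sign of $-\gamma$ for all sufficiently large $\lambda$.

*Proof:* See Appendix C. ∎

## III. Equality of the Training Errors

The following theorem identifies the problems whose training error is insensitive to the asymmetry.

**Theorem 1.** The following statements are equivalent:

- (a) $\Delta$ vanishes on a nonempty open interval;
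- (b) $\Delta$ vanishes on $(0,\infty)$;
- (c) $\mu$ is uniform on an interval.

*Proof:* See Appendix D. ∎

The sufficiency of (c) has a simple explanation. Let $\mu$ be uniform on $[0,1]$, and let $F$ be the distribution function of the risk under a measure whose density is a positive function of $L$. Replacing $F$ by $x\mapsto1-F^{-1}(1-x)$ preserves the mean and exchanges the two relative entropies.

The substance of the theorem is the converse. Let $K(t)=\log\mathbb Ee^{tL}$, and let $\mathcal R_\mu$ be the R-transform of $\mu$. For $\lambda>\lambda^\star$, one has $r_1(\lambda)=K'(-1/\lambda)$ and $r_2(\lambda)=\mathcal R_\mu(-1/\lambda)$. Thus, among the laws considered here, $K'$ and $\mathcal R_\mu$ agree only for the uniform ones.

## IV. The Order of the Training Errors

### A. Unimodal Risk Distributions

The law $\mu$ is *unimodal with mode $m$* if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. An atom at $m$ is allowed.

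**Theorem 2.** Let $\mu$ be unimodal and not uniform. There exists $\lambda_c\in[0,\infty]$ such that

$$\Delta(\lambda)>0\ \text{ for }\lambda<\lambda_c,\qquad\Delta(\lambda)<0\ \text{ for }\lambda>\lambda_c.$$

Moreover:

- (i) $\lambda_c=0$ if and only if $\delta^\star$ is a mode;
- (ii) $\lambda_c=\infty$ if and only if $\gamma\le0$.

The proof uses Khinchine's theorem [14, Theorem 1.3]: a random variable is unimodal with mode $m$ if and only if it is distributed as $m+U(Z-m)$, where $U$ is uniform on $[0,1]$ and independent of some random variable $Z$.

Apply this to $Y$, with $m$ now denoting a mode of $Y$. Since $Y\ge0$ and $\mathbb E[1/Y]\le1$, it holds that $m>0$ and $Z>0$ almost surely. Integrating over $U$ gives

$$\mathbb E\,T'(Y)=\mathbb E\left[\frac{T(Z)-T(m)}{Z-m}\right]\tag{6}$$

for every $T\in C^1(0,\infty)$ with $\mathbb E|T'(Y)|<\infty$. The quotient is read as $T'(m)$ when $Z=m$.

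Let $W(y)=ye^{-y}$. By (4), $\Delta(\lambda)$ has the sign of $-\mathbb EW'(Y)$. Given $0<a<1<b$ with $W(a)=W(b)=k$, define

$$\eta(y)=-\log\frac{W(y)}{k},\qquad\Psi=e^{-\eta}-1+\eta,\qquad\Phi(y)=\bigl(1-e^{-\eta(y)}\bigr)\frac{(y-a)(y-b)}{y}.\tag{7}$$

Both $\Psi$ and $\Phi$ have double zeros at $a$ and $b$ and are positive elsewhere on $(0,\infty)$. Hence $H=\Psi/\Phi$ extends to a positive analytic function. Two lemmas precede the proof of the theorem.

**Lemma 4.** For every such pair $(a,b)$ and all $y>0$, it holds that $H'(y)>0$.

*Proof:* See Appendix E. ∎

**Lemma 5.** If $\mu$ is unimodal and not uniform, then both one-sided derivatives of $\Delta$ are strictly negative at every zero of $\Delta$.

*Proof:* At a zero, $\mathbb EW'(Y)=0$. Let $N$ be the numerator of (5).

If $\kappa=0$, apply (6) to $T(y)=(y-m)W(y)$. Since $T'(y)=(2y-y^2)e^{-y}-mW'(y)$, this gives $-N=\mathbb EW(Z)>0$.

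Assume now that $\kappa>0$. For $s>0$, the numbers $a=s/(e^s-1)$ and $b=ae^s$ satisfy $a<1<b$ and $W(a)=W(b)$. Their product takes every value in $(0,1)$ as $s$ varies. Choose $s$ so that $ab=\kappa$. From (7),

$$\Psi'(y)=\frac{W'(y)}k+1-\frac1y,$$

$$\Phi'(y)=1-\frac{\kappa}{y^2}+\frac{(y^2-2y+\kappa)e^{-y}}k+\frac{a+b}{k}W'(y).$$

Lemma 2 gives $\mathbb E[1/Y]=1$ and $\kappa\,\mathbb E[Y^{-2}]=1$. Therefore $\mathbb E\Psi'(Y)=0$ and $\mathbb E\Phi'(Y)=N/k$. Applying (6) to $T=\Psi-H(m)\Phi=\Phi\cdot(H-H(m))$ yields

$$-\frac{H(m)}kN=\mathbb E\left[\Phi(Z)\,\frac{H(Z)-H(m)}{Z-m}\right].$$

By Lemma 4, $N<0$ unless $Z\in\{a,b\}$ almost surely.

In that remaining case, (6) with $T=\eta$ gives

$$\mathbb E\left[\frac{\eta(Z)-\eta(m)}{Z-m}\right]=\mathbb E[1-1/Y]=0.$$

If $m\notin\{a,b\}$, this reads $\mathbb E[1/(Z-m)]=0$. Hence $a<m<b$ and $\Pr(Z=a)/(m-a)=\Pr(Z=b)/(b-m)$. If $m\in\{a,b\}$, it reads $\Pr(Z=m)\eta'(m)=0$, so $Z$ equals the other endpoint almost surely. In both cases $Y$ is uniform on $[a,b]$, which is excluded. ∎

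*Proof of Theorem 2:* By Lemma 5, each zero of the continuous function $\Delta$ is isolated, with $\Delta$ positive just before it and negative just after it. Two consecutive zeros are therefore impossible. This proves the existence of $\lambda_c$.

*Sufficiency in (i).* Suppose that $\delta^\star$ is a mode. Then $\lambda^\star=0$, and $m$ can be chosen so that $Z\ge m$. Put $k=W(m)$ and $T=W/k-1-\log(W/k)$, so that $T\ge0=T(m)=T'(m)$. By (6),

$$0\le\mathbb ET'(Y)=\mathbb EW'(Y)/k.$$

Thus $\Delta\le0$ everywhere, and $\lambda_c=0$.

*Necessity in (i).* Translate so that $\delta^\star=0$. Suppose that $\lambda_c=0$ but $0$ is not a mode. The density $\rho$ of $\mu$ is then nondecreasing near $0$, with a finite limit $c=\rho(0+)$.

Let $M(t)=\mathbb Ee^{-tL}$. Since $r_1(\lambda)<r_2(\lambda)\le\lambda$,

$$(tM(t))'=M(t)\bigl(1-t\,r_1(1/t)\bigr)>0.$$

As $tM(t)\to c$ when $t\to\infty$, it follows that $M(t)<c/t$ for all $t>0$. In particular, $c>0$.

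By unimodality, there is a finite $x_1$, not smaller than the mode, with $\rho\ge c$ on $(0,x_1)$ and $\rho\le c$ on $(x_1,\infty)$. The excess $E=\mu([0,x_1])-cx_1$ is positive, since otherwise $0$ would be a mode. Hence

$$M(t)-c/t\ge e^{-tx_1}(E-c/t)>0$$

for large $t$, which is a contradiction.

*Proof of (ii).* If $\gamma\ne0$, the claim follows from Lemma 3. Let $\gamma=0$, translate so that $\mathbb EL=0$, and let $m_0$ be a mode of $\mu$. Let $\nu$ be uniform on $[m_0-\ell,m_0]$.

The law $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\nu$ is unimodal. At $\epsilon=0$, its third central moment has derivative $\int(x^3-3x\,\mathbb EL^2)\,d\nu(x)$. Fix $\ell$ so large that this is negative. By the case $\gamma<0$, the gap of $\mu_\epsilon$ is positive at every $\lambda$ when $\epsilon$ is small.

Now fix $\lambda>\lambda^\star$ with $\beta(\lambda)>\ell-m_0$. The strictly decreasing functions $u\mapsto\int\lambda(u+x)^{-1}d\mu_\epsilon(x)$ converge near $\beta(\lambda)$ as $\epsilon\to0$, so the normalization constants converge to $\beta(\lambda)$. The ratio (1) converges as well. Thus $\Delta(\lambda)\ge0$ for all large $\lambda$, and $\lambda_c=\infty$. ∎

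Part (ii) shows that, within the unimodal class, one moment decides whether Type-II is ahead at every regularization factor.

### B. Symmetric Risk Distributions

By Theorem 2, Type-II is always ahead for symmetric unimodal laws other than the uniform ones. The order is reversed when the mass accumulates at the two ends.

**Theorem 3.** Let $\mu$ have a nonconstant density on a bounded interval. Assume that the density is symmetric about the midpoint and nondecreasing in the distance to it. Then $\Delta(\lambda)<0$ for all $\lambda>0$.

*Proof:* See Appendix F. ∎

In the experiment of [1], negating a model flips its predictions, so the risk distribution is symmetric about $1/2$. That distribution is discrete, and neither theorem applies to it literally. The theorems do show that symmetric problems of both orders exist, so the observed advantage of Type-I is not intrinsic to the regularizer.

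## V. Comparison at Equal Budgets

The regularizers can also be compared without identifying their regularization factors. For $r\in(\delta^\star,\mathbb EL)$, let

$$I_1(r)=\inf\{D(P\|Q):\mathsf R_{\boldsymbol z}(P)\le r\},$$

$$I_2(r)=\inf\{D(Q\|P):P\sim Q,\ \mathsf R_{\boldsymbol z}(P)\le r\}.$$

These are Cramér's rate function and the index $\mathcal K_{\inf}$ for the lower tail of $\mu$.

**Theorem 4.** The functions $I_1$ and $I_2$ agree on a nonempty open interval if and only if $\mu$ is uniform. If $\mu$ is unimodal and not uniform, the following statements hold.

- (i) If $\delta^\star$ is a mode, then $I_1<I_2$ everywhere.
- (ii) If $\gamma\le0$, then $I_1>I_2$ everywhere.
- (iii) Otherwise, let $c\in[0,\infty)$ be the right limit of the density at $\delta^\star$. Then $I_1<I_2$ everywhere if and only if
$$\log c+\mathbb E\log(L-\delta^\star)\ge-1.\tag{8}$$
If (8) fails, there is a unique $r_0$ such that $I_1>I_2$ below $r_0$ and $I_1<I_2$ above $r_0$.

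*Proof:* See Appendix G. ∎

## VI. Examples

### A. Least Squares

Let $\mathsf L_{\boldsymbol z}(\theta)=\delta^\star+(\theta-\hat\theta)^{\top}A(\theta-\hat\theta)$ with $A\succeq0$, and let $Q=\mathcal N(\hat\theta,\Sigma)$. Let $h_1,\dots,h_d$ be the nonzero eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. The effective number of degrees of freedom is

$$\mathrm{df}(\lambda)=\sum_{i=1}^d\frac{2h_i}{\lambda+2h_i}.$$

**Corollary 1.** The gap $\Delta(\lambda)$ has the sign of $\mathrm{df}(\lambda)-2$. Moreover, $\Delta(\lambda)<0$ for all $\lambda>\lambda^\star$.

*Proof:* See Appendix H. ∎

In this model, Type-II fits better exactly when more than two effective parameters are fitted.

### B. Infinitely Many Crossings

The shape assumption in Theorem 2 cannot be removed. Let $\mu$ give mass $99\cdot100^{-j}$ to the point $100^{-j}$, for each $j\ge1$. Then $\delta^\star=\lambda^\star=0$, and $r_2(\lambda)/\lambda=\mathbb E[L/(L+\beta)]\to1$ as $\lambda\to0$. Along $\lambda=100^{-j}/s$,

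$$\frac{r_1(\lambda)}\lambda\longrightarrow\frac{\sum_{i\in\mathbb Z}s\,100^{2i}e^{-s100^i}}{\sum_{i\in\mathbb Z}100^ie^{-s100^i}}.$$

This limit exceeds $1.8$ for $s=2$ and is below $0.51$ for $s=1/2$. Hence $\Delta$ changes sign infinitely often.

## VII. Final Remarks

The effect of the asymmetry on the training error is determined by the risk distribution. The effect vanishes only for uniform distributions. For the other unimodal distributions it changes sign at most once, and the mode and the skewness decide whether it does. The results concern the training error only, and no claim is made about the test error. Whether single crossing extends to asymmetric U-shaped densities is left open.

## Appendix A: Proof of Lemma 1

With $p=dP/dQ$, the objective in (2) equals

$$r_2(\lambda)+\lambda\,\mathbb E\log Y+\lambda\,\mathbb E[pY-1-\log(pY)].$$

The last term is nonnegative and vanishes only for $p=1/Y$, which is a probability density if $\lambda\ge\lambda^\star$. If $\lambda<\lambda^\star$, add the missing mass $1-\mathbb E[1/Y]$ on the set $\{L<\delta^\star+\epsilon\}$. The last term is then at most $\lambda\,\mathbb E[pY-1]\le\epsilon$.

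Thus the last term tends to zero along every minimizing sequence. Jensen's inequality then forces $\mathbb E[pY]\to1$. Since $\mathsf R_{\boldsymbol z}(P)=\lambda\mathbb E[pY]-\beta$, both limits follow. ∎

## Appendix B: Proof of Lemma 2

The derivative $r_1'(\lambda)$ is the variance of $Y$ under the Gibbs measure, and is therefore positive. The analyticity and the limits of $r_1$ are standard properties of Laplace transforms.

On $\beta>-\delta^\star$, the function $\lambda=1/\mathbb E[(\beta+L)^{-1}]$ is analytic, with derivative $\mathbb E[Y^{-2}]>(\mathbb E[1/Y])^2=1$. Hence $\beta'=1/\mathbb E[Y^{-2}]$ on $(\lambda^\star,\infty)$. By monotone convergence and the mean value theorem, this formula also gives the right derivative at $\lambda^\star$ when $\lambda^\star>0$. Below $\lambda^\star$, $\beta'=0$. Thus $r_2$ is continuous and strictly increasing, with $\delta^\star\le r_2\le\delta^\star+\lambda$.

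As $\lambda\to\infty$, it holds that $\beta\to\infty$ and $r_2/\lambda=\mathbb E[L/(L+\beta)]\to0$. So $\beta/\lambda\to1$, and

$$r_2=\frac\lambda\beta\,\mathbb E\left[\frac{L\beta}{L+\beta}\right]\to\mathbb EL.$$

Finally, the Gibbs measure has density proportional to $e^{-Y}$, and under it $Y$ has mean $1+\Delta/\lambda$. This is (4). At a zero of $\Delta$, $r_1'$ is the Gibbs mean of $(Y-1)^2$ and $r_2'=1-\kappa$, which gives (5). ∎

## Appendix C: Proof of Lemma 3

Let $\lambda>\lambda^\star$ and $X=Y-1=(L-r_2)/\lambda$, so that $\mathbb E[X/(1+X)]=0$. By (4), $\Delta$ has the sign of $-\mathbb Eg(X)$, where

$$g(x)=\frac{x}{1+x}-xe^{-x}.$$

On $[-1/2,\infty)$, the function $g(x)/x^3$ is positive, continuous, bounded by some constant $C$, and equal to $1/2$ at $0$. Also $X\ge-\epsilon$, where $\epsilon=r_2/\lambda\to0$.

If $\mathbb EL<\infty$, then $\lambda^3\mathbb Eg(X)\to\gamma/2$. This follows from dominated convergence when $\gamma<\infty$, and from Fatou's lemma otherwise.

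If $\mathbb EL=\infty$, then $r_2\to\infty$. Put $S=X/(1+X)$. For large $\lambda$,

$$\mathbb ES_+=\mathbb ES_-\ge\tfrac\epsilon2\Pr(L\le r_2/2)\ge\tfrac\epsilon4.$$

The bound $e^x\ge1+x+x^2/2$ gives $g(X)\ge S^3/2$ on $\{X\ge0\}$. By Hölder's inequality,

$$\mathbb Eg(X)\ge\epsilon^3\left(\frac1{128\Pr(L>r_2)^2}-C\right),$$

which is positive for large $\lambda$. ∎

## Appendix D: Proof of Theorem 1

If $\mu$ is uniform on $[\delta^\star,\delta^\star+w]$, direct integration gives

$$r_1(\lambda)=r_2(\lambda)=\delta^\star+\lambda-\frac{w}{e^{w/\lambda}-1}.$$

Thus (c) implies (b), which implies (a).

Assume (a). If the interval met $(0,\lambda^\star)$, analyticity would give $r_1(\lambda)=\delta^\star+\lambda$ for all $\lambda$, contrary to Lemma 2. Hence, again by analyticity, $\Delta=0$ on $(\lambda^\star,\infty)$. Lemma 3 then gives $\gamma=0$.

Translate so that $\mathbb EL=0$, and let $V$ be a centered uniform variable with the variance of $L$. The first three moments of $L$ and $V$ agree. Suppose that all moments of order less than $n$ agree, where $n\ge4$.

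Write $t=1/\lambda$. Let $r$ and $r_V$ be the common values of the two training errors for $L$ and for $V$. Both tend to $0$ as $t\to0$. With $\phi_1(x)=xe^{-x}$ and $\phi_2(x)=x/(1+x)$,

$$\mathbb E\phi_i(t(L-r))=\mathbb E\phi_i(t(V-r_V))=0,\qquad i=1,2.\tag{9}$$

By Taylor's formula, $\phi_i(x)$ is a polynomial of degree $n-1$ plus $(-1)^{n-1}x^nq_i(x)$, where

$$q_1(x)=\frac1{(n-2)!}\int_0^1(1-s)^{n-2}e^{-sx}ds,\qquad q_2(x)=\frac1{1+x}.$$

Both functions are bounded on $[-1/2,\infty)$. Since $(1-s)^{n-2}\le e^{-s}$ and $n\ge4$, it holds that $q_1\le q_2/2$ on $[0,\infty)$.

Let $A_i=\mathbb E[(L-r)^nq_i(t(L-r))]$, and let $B_i$ be the same expression with $V$ in place of $L$. Then $B_i\to q_i(0)\mathbb EV^n$. The induction hypothesis, (9), and the mean value theorem give

$$(-1)^{n-1}t^n(A_i-B_i)=-\mathbb E\phi_i(t(V-r))=t(r-r_V)(1+o(1)),$$

because $\phi_i'(0)=1$. Consequently,

$$A_1-B_1=(1+o(1))(A_2-B_2).\tag{10}$$

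Suppose that $\mathbb EL^n=\infty$. Since $L$ is bounded below, $A_1\le A_2/2+O(1)$, and $A_2\to\infty$ by Fatou's lemma. This contradicts (10).

Hence $\mathbb EL^n<\infty$, and the limit of (10) is

$$\frac{\mathbb EL^n-\mathbb EV^n}{(n-1)!}=\mathbb EL^n-\mathbb EV^n.$$

So the $n$th moments agree. By induction all moments agree, and a compactly supported law is determined by its moments. ∎

## Appendix E: Proof of Lemma 4

Define

$$\chi(u)=\frac u{1-e^{-u}}-1=\int_0^1\log(1-s+se^u)\,ds,\qquad F(y)=y\,\chi(\eta(y)).$$

Then $H(y)=F(y)/((y-a)(y-b))$ and $\chi(0)=0$. With $p=se^u/(1-s+se^u)\in(0,1)$, the first three derivatives of $\chi$ are the integrals over $s$ of $p$, $p(1-p)$, and $p(1-p)(1-2p)$. Hence

$$0<\chi''<\chi',\qquad\chi'''<\chi'.\tag{11}$$

The Hermite–Genocchi formula [15] states that, if $G\in C^2(0,\infty)$ vanishes at $a$ and $b$, then

$$\frac{G(y)}{(y-a)(y-b)}=\iint_{s,t\ge0,\ s+t\le1}G''\bigl(sy+ta+(1-s-t)b\bigr)\,ds\,dt.\tag{12}$$

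In particular, the left side has a positive derivative if $G''$ is piecewise $C^1$ with positive derivative.

*Case $y\ge1$.* Write

$$H(y)=\frac{\chi(\eta(y))}{\eta(y)}\cdot\frac{y\,\eta(y)}{(y-a)(y-b)}.$$

Both factors are positive. The first is nondecreasing, because $\chi$ is convex and $\eta'(y)=1-1/y\ge0$. The second has a positive derivative by (12), because $(y\eta(y))'''=y^{-2}$. Thus $H'(y)>0$.

*Case $y<1$.* For $0<y\le1$, differentiation and (11) give

$$y^2F'''(y)=\chi'-3y(1-y)\chi''-(1-y)^3\chi'''\ \ge\ y^3\chi'>0,$$

where the derivatives of $\chi$ are evaluated at $\eta(y)$.

Let $u=\eta(1)=1-b+\log b<0$. Then $F(1)=F'(1)=\chi(u)$ and $F''(1)=\chi'(u)$. Convexity gives $\chi(u)\le u\chi'(u)$. The quadratic Taylor polynomial $J$ of $F$ at $1$ therefore satisfies

$$J(b)=b\chi(u)+\frac{(b-1)^2}2\chi'(u)\le\chi'(u)\left(b\log b-\frac{b^2-1}2\right)<0.$$

Choose $q>0$ with $J(b)+q(b-1)^3=0$. Let $G=F$ on $(0,1]$ and $G(y)=J(y)+q(y-1)^3$ on $[1,\infty)$. This function is $C^2$, vanishes at $a$ and $b$, and has a positive third derivative on each piece. On $(0,1)$, the left side of (12) is $H$, so $H'>0$ there. ∎

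## Appendix F: Proof of Theorem 3

The density is bounded away from zero near $\delta^\star$, so $\lambda^\star=0$. The variable $Y$ is symmetric on an interval $[\zeta-w_1,\zeta+w_1]\subset(0,\infty)$. Since $\mathbb E[1/Y]=1$, Jensen's inequality gives $\zeta>1$.

The density of $Y$ at $\zeta\pm x$ equals $\nu([0,x])$ almost everywhere, for a positive measure $\nu$ on $[0,w_1)$ that is not concentrated at $0$. For $0\le w<\zeta$, define

$$B(w)=w-\operatorname{artanh}(w/\zeta),$$

$$A(w)=\zeta\sinh w-w\cosh w=\sqrt{\zeta^2-w^2}\,\sinh B(w).$$

Integrating $1-1/y$ and $W'(y)$ over the sets $\{w<|y-\zeta|<w_1\}$ gives

$$\int\bigl(B(w)-B(w_1)\bigr)d\nu(w)=0,\tag{13}$$

$$\mathbb EW'(Y)=2e^{-\zeta}\int\bigl(A(w)-A(w_1)\bigr)d\nu(w).\tag{14}$$

The function $B$ is strictly concave and vanishes at $0$. It has its maximum at $\hat w=\sqrt{\zeta^2-\zeta}$ and a second zero at some $w_0\in(\hat w,\zeta)$. By (13), $\hat w<w_1\le w_0$, since otherwise the integrand would have a constant strict sign.

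On $[\hat w,w_0]$, put $u=\sqrt{\zeta^2-w^2}\le\sqrt\zeta$. Then

$$\frac{dB}{du}=\frac{\sqrt{\zeta-u^2}}u\sqrt{\frac{\zeta-u^2}{\zeta^2-u^2}}$$

is nonnegative and decreasing in $u$. Hence $u$ is a positive, increasing, convex function of $B\in[0,B(\hat w)]$, and $\Gamma(B)=u(B)\sinh B$ is strictly convex.

It holds that $A(w)=\Gamma(B(w))$ on $[\hat w,w_0]$. On $(0,\hat w)$, $A(w)>\Gamma(B(w))$, because $\sqrt{\zeta^2-w^2}>\sqrt\zeta$ there. If $\sigma$ is the slope of a supporting line of $\Gamma$ at $B(w_1)$, then

$$A(w)-A(w_1)\ge\sigma\bigl(B(w)-B(w_1)\bigr),\qquad0\le w<w_1,$$

with strict inequality for $w>0$. By (13) and (14), $\mathbb EW'(Y)>0$, that is, $\Delta(\lambda)<0$. ∎

## Appendix G: Proof of Theorem 4

Translate so that $\delta^\star=0$, and let

$$D_1(\lambda)=-r_1(\lambda)/\lambda-\log\mathbb Ee^{-L/\lambda},\qquad D_2(\lambda)=\mathbb E\log Y.$$

Optimality of the Gibbs measure gives $I_1(r_1(\lambda))=D_1(\lambda)$. Lemma 1 gives $I_2(r_2(\lambda))\ge D_2(\lambda)$, as well as $I_2(r)\le D_2(\lambda)$ for $r>r_2(\lambda)$. As $I_2$ is finite and convex, it is continuous, and thus $I_2(r_2(\lambda))=D_2(\lambda)$.

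Both $D_j$ are continuous and satisfy $D_j'=-r_j'/\lambda$ for $\lambda\neq\lambda^\star$. Both vanish at infinity, since $0\le D_1\le-\log\mathbb Ee^{-L/\lambda}$ and $0\le D_2\le\mathbb E\log(1+L/\lambda)$. Therefore

$$I_j(r)=\int_r^{\mathbb EL}\frac{ds}{r_j^{-1}(s)},\qquad j=1,2.\tag{15}$$

The first assertion now follows from Theorem 1, and statements (i) and (ii) follow from Theorem 2.

In case (iii), $0<\lambda_c<\infty$. Put $r_c=r_1(\lambda_c)$. By (15), $I_1-I_2$ is negative on $[r_c,\mathbb EL)$ and strictly decreasing on $(0,r_c)$. It remains to find its limit at $0$.

Since $\mu$ has a bounded density near $0$, $r_2/\lambda\to1$ as $\lambda\to0$, and

$$I_2(r_2)+\log r_2=\mathbb E\log(L+\beta)+\log(r_2/\lambda)\to\mathbb E\log L.$$

Also $\lambda^{-1}\mathbb Ee^{-L/\lambda}\to c$ and $\lambda^{-2}\mathbb E[Le^{-L/\lambda}]\to c$. If $c>0$, it follows that $I_1(r)+\log r\to-1-\log c$. If $c=0$, the bound $I_1(r)\ge-1-\log\mathbb Ee^{-L/r}$ gives $I_1(r)+\log r\to\infty$.

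Hence $I_1-I_2\to-1-\log c-\mathbb E\log L$ as $r\to0$. A crossing occurs exactly when this limit is positive. ∎

## Appendix H: Proof of Corollary 1

Take $\delta^\star=0$. Then $L=\sum_ih_i\xi_i^2$ with independent standard Gaussian variables $\xi_i$, and $r_1(\lambda)=\lambda\,\mathrm{df}(\lambda)/2$. This law is self-decomposable, and every self-decomposable law is unimodal [16].

If $d\le2$, polar coordinates show that the density is a mixture of the decreasing functions $x^{d/2-1}e^{-sx}$. Thus $\Delta<0$ by Theorem 2(i), and $\mathrm{df}<2$ as well.

Let $d\ge3$, and let $\lambda_0$ solve $\mathrm{df}(\lambda_0)=2$. Put $p_i=2h_i/(\lambda_0+2h_i)$, so that $\sum_ip_i/2=1$, and put $\bar p=\sum_ip_i^2/2<1$. For $M_0(s)=\mathbb Ee^{-sL/\lambda_0}$, Jensen's inequality gives

$$-\frac{M_0'(s)}{M_0(s)}=\sum_i\frac{p_i/2}{1+(s-1)p_i}\ge\frac1{1+(s-1)\bar p}.$$

Hence $M_0(s)\le-(1-\bar p+\bar ps)M_0'(s)$. Since $sM_0(s)\to0$, integration by parts yields $\int_0^\infty M_0\le1-\bar p+\bar p\int_0^\infty M_0$. Therefore

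$$\lambda_0\,\mathbb E[1/L]=\int_0^\infty M_0(s)\,ds\le1,$$

that is, $\lambda_0\le\lambda^\star$. It follows that $r_2(\lambda_0)=\lambda_0=r_1(\lambda_0)$, and Theorem 2 gives $\lambda_c=\lambda_0$. ∎
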